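# How Far Ahead Must a Clinic Plan? Lookahead Policies for Appointment Scheduling under Patient Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

A clinic whose patients can book only a few days ahead seems to have little reason to plan much further. We examine this belief in the appointment scheduling model of Feldman, Liu, Topaloglu and Ziya, which has logit choice, cancellations and no-shows. We assume that longer delays strictly lower show-up probabilities and do not raise retention, that overtime is unprofitable, and that capacity binds nondegenerately and exceeds same-day demand. With $\lambda$ requests per day, the best static policy loses $\Theta(\sqrt\lambda)$ per day against the deterministic bound, and no policy has a loss of smaller order.

Consider a clinic that optimizes the next $H$ days every morning and charges later appointments the shadow price of capacity. We show that it loses $\Theta(\lambda)$ per day for every sufficiently large fixed $H$, whether it solves a linear program or the exact stochastic dynamic program. Adding a convex Lipschitz terminal penalty that is minimized at the nominal schedule leaves the loss linear if the penalty is differentiable there. It restores the order $\sqrt\lambda$ if the minimum is sharp. Without a penalty, and among horizons above a constant, $H$ of order $\log\lambda$ is necessary and sufficient for the linear programming policy to lose $O(\sqrt\lambda)$. Finally, if capacity is independently raised or lowered by a small fixed fraction each day and is known only for the next $H$ days, then the optimal loss is $\Theta(\lambda\rho^H+\sqrt\lambda)$ for an explicit $\rho\in(0,1)$.

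## 1 Introduction

An online booking system lets a clinic revise, every morning, the appointment days that it shows to patients. Feldman et al. (2014) model this decision when patients choose among the offered days and may later cancel or fail to appear. They show that a static policy has a relative optimality gap of $O(1/\sqrt\lambda)$, where $\lambda$ is the daily request rate. They then obtain a dynamic policy by applying one step of policy improvement to the static one.

A more familiar way to obtain a dynamic policy is to plan on a rolling horizon. The clinic optimizes the next $H$ days, values the appointments beyond them at the shadow price of capacity, carries out the first decision and plans again tomorrow. Re-solving of this kind performs very well in revenue management. Moreover, if patients can book at most $\tau$ days ahead, then today's bookings fall within the next $\tau+1$ days. We ask how large $H$ must be for this approach to do as well as the static policy, in order of magnitude. The answer is that $H$ must grow with the size of the clinic, even though the booking window stays fixed.

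A small example shows why. Suppose that patients find today, tomorrow and going elsewhere equally attractive. Nobody cancels, same-day patients always show up, and next-day patients show up with probability $3/4$. The capacity is $7\lambda/12$. The deterministic solution offers today to every caller and tomorrow to half of them, and the shadow price of a slot is $1/2$.

Offering tomorrow to six more callers removes one booking from today and adds two to tomorrow, on average. At the shadow price, this exchange is free. A planner who finds one patient too many in today's schedule therefore turns the excess into two patients tomorrow, four on the day after, and so on. If the excess can be carried past day $H$, then the plan never pays for it. The excess thus grows until it is of order $\lambda2^{-H}$, and from then on the clinic must keep paying to contain it.

We show that this mechanism is present in every instance that satisfies Assumption 1 below. In brief, the assumption requires that delay makes patients less reliable, that overtime is unprofitable, and that capacity binds nondegenerately and exceeds same-day demand. Substitution between days is described by a polynomial whose roots all lie in the open unit disk. Let $\rho$ be the largest modulus of a root, and let $\sigma$ be any positive number below the smallest. Measuring the loss per day against the deterministic bound, we prove the following. The first three statements are for $H$ above a constant that does not depend on $\lambda$.

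1. For fixed $H$, the rolling-horizon policy loses $\Theta(\lambda)$, even if the $H$-day stochastic problem is solved exactly. The static policy, the policy improvement heuristic and the optimal policy all lose $\Theta(\sqrt\lambda)$.
2. When the plan is a linear program, the loss lies between constant multiples of $\lambda\sigma^H+\sqrt\lambda$ and $\lambda\rho^H+\sqrt\lambda$. The required horizon is therefore $\Theta(\log\lambda)$. The bounds can be made to match when the deterministic solution uses two appointment days.
3. Suppose that we add a convex Lipschitz terminal penalty that is minimized at the nominal schedule. For fixed $H$, the loss remains $\Theta(\lambda)$ if the penalty is differentiable there. It drops to $\Theta(\sqrt\lambda)$ if the minimum is sharp.
4. Suppose that daily capacity is raised or lowered by a small fixed fraction according to independent fair coins, and is known only for the next $H$ days. Then the smallest loss over all policies is $\Theta(\lambda\rho^H+\sqrt\lambda)$, for every $H\ge1$.

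Section 2 relates these results to earlier work, and Section 3 states the model. Section 4 treats the static benchmark. Section 5 analyzes lookahead policies. Section 6 evaluates $\rho$ for published preference estimates, and Section 7 concludes.

## 2 Literature Review

Our model is that of Feldman et al. (2014), whose policy improvement heuristic follows Liu et al. (2010). Patrick et al. (2008) use affine value function approximations for multi-day scheduling, and Vossen et al. (2022) develop finite-horizon approximations for capacity allocation over a rolling horizon. Gallego et al. (2015) and Liu et al. (2019) give performance guarantees for booking under customer choice over a finite horizon. We know of no result in this literature that determines the planning horizon needed in the long run.

In network revenue management, Cooper (2002) shows that re-solving can reduce revenue, and Secomandi (2008) studies this issue through model predictive control and rollout. Asymptotically, re-solving does very well. Jasin and Kumar (2012) prove bounded loss under nondegeneracy, and Li et al. (2026) prove bounded regret under logit choice without it. In those models the plan reaches the end of the selling season. Our deterministic problem has a unique nondegenerate solution, and the failure arises because the end of the plan keeps receding. The importance of terminal conditions in rolling schedules was observed by Baker and Peterson (1979); see Chand et al. (2002) for a survey.

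The closest guarantee is due to Gast and Narasimha (2025). For restless bandits with $N$ arms, they re-solve an $H$-period linear program whose terminal value is given by the dual prices, and they bound the loss per arm by $O(1/H+1/\sqrt N)$. For the corresponding policy in our model, we show that the horizon term decays exponentially, and we bound it from below. Our upper bound uses the dissipativity method of Grüne (2013); see Damm et al. (2014) for exponential estimates in deterministic problems. Under smoothness and second-order conditions, Zanon and Faulwasser (2018) show that a linear terminal value with the right gradient removes the steady-state error. Our lower bound shows that this remedy fails in appointment scheduling.

Two other ideas have precedents. Hong et al. (2024) show that local instability forces a gap of order $1/\sqrt N$ per arm between the linear programming bound and every policy, for a class of restless bandits. Our observation that an unstable mode must be paid for is of the same kind, but we use it to separate lookahead policies from the optimal policy by a linear amount. In control terminology, our polynomial makes the system non-minimum phase. It is classical that canceling the output error of such a system destabilizes it, and that preview helps; see Åström (1970), Muske and Rawlings (1993) and Devasia et al. (1996). We show that logit substitution produces this structure, and we quantify its cost in the constrained stochastic system.

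## 3 Model Primitives

On each day $t=0,1,\ldots$, the number of requests is Poisson with mean $\lambda\ge1$. The booking window is $\mathcal T=\{0,\ldots,\tau\}$. A patient who is offered $S\subset\mathcal T$ books $j\in S$ days ahead with probability
$$P_j(S)=\frac{v_j}{1+\sum_{i\in S}v_i},$$
where $v_j>0$. We set $P_j(S)=0$ for $j\notin S$.

Each morning the clinic chooses a distribution over offer sets, which is sampled independently for each request. Equivalently, it chooses $x^t$ in the convex hull $\mathcal X$ of the vectors $P(S)$. The numbers of bookings at delays $j\in\mathcal T$ are then independent Poisson variables with means $\lambda x^t_j$. The schedule is empty on day 0. We write $\mathcal F_t$ for the information available on the morning of day $t$, including $x^t$.

An appointment made $i$ days ago with delay $j$ survives the current day with probability $r_{ij}>0$. It is therefore retained until service with probability $\bar r_j=r_{0j}\cdots r_{jj}$. A retained patient shows up with probability $s_j$, and we set $\bar s_j=\bar r_js_j$. Patients behave independently. Each patient who shows up yields a revenue of 1. If $N_t$ appointments are retained for day $t$, then the clinic pays $\theta[N_t-C]^+$, where $C=c\lambda$.

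The deterministic bound of Feldman et al. (2014) is
$$Z=\lambda\max_{x\in\mathcal X}\{\bar s\cdot x-\theta[\bar r\cdot x-c]^+\}.$$
The *loss* $\mathcal L$ of a policy is $Z$ minus the lower limit of its average expected profit per day. Writing $S_j=\{0,\ldots,j\}$, we make the following assumption throughout.

**Assumption 1.** *(i) We have $\theta\ge1$, $\bar r_0\ge\cdots\ge\bar r_\tau$ and $s_0>\cdots>s_\tau>0$. (ii) For some $k\in\{1,\ldots,\tau\}$,*
$$\bar r\cdot P(S_{k-1})<c<\bar r\cdot P(S_k)\qquad\text{and}\qquad\bar s\cdot P(S_{k-1})<\bar s\cdot P(S_k).$$

Part (ii) says that offering delays up to $k-1$ leaves capacity idle, whereas also offering delay $k$ raises revenue and overfills the clinic. Part (i) excludes delay-independent show-up probabilities, which is the case used in the simulations of Feldman et al. (2014).

We use $|\cdot|$ for the $\ell^1$ norm. The letters $K$ and $\kappa$ denote large and small positive constants, which may change between occurrences. They may depend on the primitives other than $\lambda$, and on the objects $\psi$ and $\sigma$ introduced below. They never depend on $\lambda$, $H$, $t$ or the way ties are broken.

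## 4 Static Model

In this section, we express the loss as a sum of nonnegative terms and find the order of the smallest possible loss.

### 4.1 Reformulation

Let $q_j=P_j(S_{k-1})$ and $d=P(S_k)-P(S_{k-1})$. The logit formula gives
$$d_k=P_k(S_k),\qquad d_j=-q_jd_k\quad(j<k),\qquad d_j=0\quad(j>k).\tag{1}$$
Let $\mathcal E$ be the segment from $P(S_{k-1})$ to $P(S_k)$. The *nominal plan* $x^*$ is the point of $\mathcal E$ with $\bar r\cdot x^*=c$. It is not an endpoint. Define the shadow price $\mu$ and the associated quantities by
$$\mu=\frac{\bar s\cdot d}{\bar r\cdot d},\qquad p=\bar s-\mu\bar r,\qquad z=p\cdot P(S_{k-1}),\qquad g(x)=z-p\cdot x,\qquad\ell(a)=\theta[a]^+-\mu a.$$

**Lemma 1.** *We have $0<\mu<\theta$, so that $\kappa|a|\le\ell(a)\le\theta|a|$. The function $g$ is nonnegative on $\mathcal X$ and vanishes on $\mathcal E$. Every $x\in\mathcal X$ can be written as*
$$x=x^*+wd+e\quad\text{with}\quad x^*+wd\in\mathcal E,\quad|e|\le Kg(x).\tag{2}$$
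*Furthermore, $Z=\lambda(z+\mu c)$, and every policy satisfies*
$$\mathcal L=\lambda\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[g(x^t)+\ell(N_t/\lambda-c)\big].\tag{3}$$

*Proof.* Assumption 1 gives $\mu>0$ and $\bar r\cdot d>0$. By (1), the latter means that $\bar r_k>\sum_{j<k}q_j\bar r_j$. Since $p\cdot d=0$, we have $p_k=z$, which we rearrange as
$$\Big(\bar r_k-\sum_{j<k}q_j\bar r_j\Big)(s_k-\mu)=\sum_{j<k}q_j\bar r_j(s_j-s_k)>0.$$
Thus $\mu<s_k\le\theta$ and $z>0$. As $p_j=\bar r_j(s_j-\mu)$, it follows that $p_j>z$ for $j<k$ and $p_j<z$ for $j>k$. For every $S$,
$$\Big(1+\sum_{j\in S}v_j\Big)g(P(S))=z-\sum_{j\in S}v_j(p_j-z).$$
The right side is minimized exactly at $S_{k-1}$ and $S_k$, where it is zero. Hence, when $x$ is written as a mixture of the vectors $P(S)$, the other sets have total weight at most $Kg(x)$. Moving this weight to $S_k$ gives (2).

For every real $n$, the definitions give
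$$\bar s\cdot x-\theta[n-c]^+=z+\mu c-g(x)-\ell(n-c)+\mu(\bar r\cdot x-n).\tag{4}$$
Taking $n=\bar r\cdot x$ shows that $Z=\lambda(z+\mu c)$, attained only at $x^*$. Over the first $T$ days, the expected numbers of served and retained patients differ from $\lambda\sum_{t<T}\bar s\cdot\mathbb Ex^t$ and $\lambda\sum_{t<T}\bar r\cdot\mathbb Ex^t$ by at most $\tau\lambda$. Taking $n=N_t/\lambda$ in (4) and averaging therefore gives (3). □

We describe the schedule by its deviation from the nominal one. Consider the appointments already booked for day $t+j$ on the morning of day $t$, and let $B^t_j$ be the conditional expected number of them that will be retained. Define
$$y^t_j=B^t_j/\lambda-\sum_{i>j}\bar r_ix^*_i,\qquad j=0,\ldots,\tau-1.$$
With the convention $y_\tau=0$, let
$$F_j(y,x)=y_{j+1}+\bar r_{j+1}(x_{j+1}-x^*_{j+1}),\qquad\Phi(y,x)=g(x)+\ell\big(y_0+\bar r_0(x_0-x_0^*)\big).$$
Given $\mathcal F_t$, the mean of $y^{t+1}$ is $F(y^t,x^t)$, and the mean of $N_t/\lambda-c$ is $y^t_0+\bar r_0(x^t_0-x^*_0)$. Let $\xi^t$ be the deviation of $(N_t/\lambda,y^{t+1})$ from its conditional mean, and write $\Phi_t=\Phi(y^t,x^t)$. Since $\ell$ is convex and $\theta$-Lipschitz,
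$$\mathbb E\Phi_t\le\mathbb E[g(x^t)+\ell(N_t/\lambda-c)]\le\mathbb E\Phi_t+\theta\,\mathbb E|\xi^t|.\tag{5}$$

We identify a vector $y$ with the polynomial $y(\zeta)=\sum_jy_j\zeta^j$. The next lemma collects the estimates that we need on the noise. Its proof is in the appendix.

**Lemma 2.** *Under any policy, the following hold.*

*(a) For $n\ge0$, $\mathbb E[|y^{t+n}|\mid\mathcal F_t]\le K(1+|y^t|)$. In particular, $\mathbb E|y^t|\le K$.*

*(b) We have $\mathbb E[|\xi^t|\mid\mathcal F_t]\le K\sqrt{(1+|y^t|)/\lambda}$. For $0\le\alpha\le\lambda$,*
$$\mathbb E[e^{\alpha|\xi^t|}\mid\mathcal F_t]\le K\exp\{K\alpha^2(1+|y^t|)/\lambda\}.$$

*(c) Fix $\zeta\in(0,1)$, on which the constants may depend. If $x^t_k\ge x^*_k/2$ and $1\le a\le\kappa\sqrt\lambda$, then*
$$\mathbb P\{|y^{t+1}(\zeta)|\ge a/\sqrt\lambda\mid\mathcal F_t\}\ge e^{-Ka^2}.$$

*(d) For every $\mathcal F_t$-measurable $c'$, $\mathbb E[g(x^t)+\ell(N_t/\lambda-c')\mid\mathcal F_t]\ge\kappa/\sqrt\lambda$.*

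### 4.2 Performance Benchmark

The policy improvement heuristic chooses today's action to maximize the expected profit of the next $\tau+1$ days, assuming that the best static policy is used from tomorrow on. The upper bound in the next proposition is implicit in Feldman et al. (2014).

**Proposition 3.** *Every policy has $\mathcal L\ge\kappa\sqrt\lambda$. The best static policy and the policy improvement heuristic have $\mathcal L\le\theta\sqrt{c\lambda}$.*

*Proof.* The lower bound follows from (3) and Lemma 2(d). Under the static policy $x^*$, the variable $N_t$ is Poisson with mean $c\lambda$ for $t\ge\tau$, so (3) gives $\mathcal L\le\theta\sqrt{c\lambda}$.

Let $\mathcal L_0$ be the loss of the best static policy. Let $G_t\ge0$ be the expected sum of the costs $g+\ell$ over $\tau$ days when this policy starts from the schedule of day $t$. Over $\tau+1$ days, the sum is $G_t+\mathcal L_0/\lambda$. By (4), the heuristic minimizes this $(\tau+1)$-day cost over the first action. Hence
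$$\mathbb E[g(x^t)+\ell(N_t/\lambda-c)+G_{t+1}\mid\mathcal F_t]\le G_t+\mathcal L_0/\lambda.$$
Summing over $t$ shows that its loss is at most $\mathcal L_0$. □

## 5 Dynamic Model

In this section, we define the lookahead policies, describe the effect of substitution on the schedule, and bound the loss from both sides.

### 5.1 Lookahead Policies

Fix a convex Lipschitz function $\psi:\mathbb R^\tau\to[0,\infty)$ with $\psi(0)=0$. On day $t$, the *DP lookahead policy* uses the first action of a policy that minimizes
$$\mathbb E\Big[\sum_{n=t}^{t+H-1}\big(g(x^n)+\ell(N_n/\lambda-c)\big)+\psi(y^{t+H})\Big]\tag{6}$$
from the current schedule. By (4), the choice $\psi=0$ amounts to maximizing the expected profit of the next $H$ days plus a value for the appointments that remain. Each remaining appointment is credited with its expected revenue and charged $\mu$ times its retention probability. This is the greedy policy at the $H$th step of value iteration started from the shadow prices.

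The *LP lookahead policy* solves the deterministic version of (6). Set $U_0=\psi$ and
$$U_n(y)=\min_{x\in\mathcal X}\{\Phi(y,x)+U_{n-1}(F(y,x))\}.$$
The policy uses a minimizer for $U_H(y^t)$. When $\psi$ is polyhedral, this requires solving a linear program.

Each $U_n$ is convex and nonnegative, and $U_n(0)=0$. If the same actions are applied from two states, then their difference shifts by one coordinate per day and vanishes after $\tau$ days. Thus, uniformly in $n$,
$$U_n\text{ is }K\text{-Lipschitz}\qquad\text{and}\qquad0\le U_n(y)\le K|y|.\tag{7}$$

We call $x\in\mathcal X$ *$\delta$-greedy* at $y$ if $\Phi(y,x)+U_{H-1}(F(y,x))\le U_H(y)+\delta$. By (7), such an action satisfies
$$\Phi(y,x)\le K|y|+\delta.\tag{8}$$
To treat the two policies together, we set $h=1$ for the LP policy and $h=H$ for the DP policy. The next lemma is proved in the appendix.

**Lemma 4.** *Under either lookahead policy, $x^t$ is $\delta_t$-greedy at $y^t$, where $\delta_t=Kh\sqrt{(1+|y^t|)/\lambda}$.*

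### 5.2 The Substitution Polynomial

Moving the action along $\mathcal E$ costs nothing at the shadow price. It changes the load $j$ days ahead in proportion to $a_j=\bar r_jd_j$. By (1), these numbers are the coefficients of
$$A(\zeta)=\sum_{j=0}^ka_j\zeta^j=d_k\Big(\bar r_k\zeta^k-\sum_{j<k}\bar r_jP_j(S_{k-1})\zeta^j\Big).$$
The function $A(\zeta)/\zeta^k$ is increasing on $(0,\infty)$, and $A(0)<0<A(1)$. Hence $A$ has a unique positive root $\rho$, and $\rho<1$. In polynomial notation, the dynamics are
$$\zeta F(y,x)(\zeta)=y(\zeta)+\sum_j\bar r_j(x_j-x_j^*)\zeta^j-\big(y_0+\bar r_0(x_0-x_0^*)\big).\tag{9}$$

Divide $y$ by $A$ to obtain $y=AQ+R$ with $\deg R<k$, and define
$$u(y)=\|R\|=\sum_{j<k}\rho^j|R_j|,\qquad\nu(y)=\sum_j\rho^{-j}|Q_j|.$$
Then $u+\nu$ is a norm on $\mathbb R^\tau$, and $|y(\rho)|=|R(\rho)|\le u(y)$.

Let $J$ be multiplication by $\zeta$ modulo $A$, acting on polynomials of degree less than $k$. It sends $\zeta^j$ to $\zeta^{j+1}$ for $j<k-1$. It sends $\zeta^{k-1}$ to $\sum_{j<k}(|a_j|/a_k)\zeta^j$, whose norm is $\rho^k$. Therefore $\|JR\|\le\rho\|R\|$. The eigenvalues of $J$ are the roots of $A$, so all roots have modulus in $(0,\rho]$.

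We fix $\sigma\in(0,\rho]$ such that $\|J^{-n}\|\le K\sigma^{-n}$ for all $n\ge0$. Any positive number below the smallest modulus of a root has this property. When $k=1$, we can take $\sigma=\rho$.

The *free action* $\hat x(y)=x^*-(y_0/a_0)d$ cancels today's deviation by substitution. Fix $\varepsilon_1>0$ such that $\hat x(y)\in\mathcal E$ whenever $u(y),\nu(y)\le\varepsilon_1$. For such $y$, we have $\Phi(y,\hat x(y))=0$. For every $y$, define the linear map $My=F(y,\hat x(y))$. The next lemma shows that $M$ expands $u$, and that departing from $M$ is costly.

**Lemma 5.** *The map $M$ sends $(Q,R)$ to $((Q-Q_0)/\zeta,\ J^{-1}R)$. There is a constant $\Gamma\ge1$ such that, for all $y$ and all $x\in\mathcal X$, with $y'=F(y,x)$ and $\Phi=\Phi(y,x)$,*
$$|x-\hat x(y)|\le K\Phi,\qquad(u+\nu)(y'-My)\le\Gamma\Phi,\tag{10}$$
$$u(y)\le\rho\,u(y')+K\Phi.\tag{11}$$
*Moreover, the function $D=\nu-u$ satisfies*
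$$D(y')\le D(y)-\kappa|y|+K\Phi.\tag{12}$$

*Proof.* By (9) and $y_0=a_0Q_0+R_0$,
$$My=A\,\frac{Q-Q_0}{\zeta}+\frac{R-(R_0/a_0)A}{\zeta}.$$
The second term is a polynomial of degree less than $k$, and $J$ maps it to $R$. This proves the first claim. It also gives $u(My)\ge u(y)/\rho$ and $\nu(My)\le\rho\,\nu(y)$.

Write $x$ as in (2). The argument of $\ell$ in $\Phi$ is $y_0+wa_0+\bar r_0e_0$. Hence $|e|$ and $|w+y_0/a_0|$ are both at most $K\Phi$, which gives (10). Inequality (11) follows. Finally,
$$D(y')\le\rho\,\nu(y)-u(y)/\rho+\Gamma\Phi\le D(y)-(1-\rho)(u+\nu)(y)+\Gamma\Phi,$$
which gives (12). □

### 5.3 Performance Guarantee

We call $\psi$ *sharp* if $\psi(y)\ge\kappa|y|$ for all $y$. An example is $\psi(y)=\sum_j\ell(y_j)$, the deterministic cost of reverting to $x^*$ when the plan ends. We set $\chi=0$ if $\psi$ is sharp and $\chi=1$ otherwise. The following drift inequality is used for both the upper and the lower bound.

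**Lemma 6.** *There are constants $H_0$ and $\gamma\in(0,1)$ with the following property. For each $H\ge H_0$, there is a $K$-Lipschitz function $W$ such that $W(y)\ge|y|$ and*
$$W(F(y,x))\le\gamma W(y)+K(\chi\rho^H+\delta)$$
*whenever $x$ is $\delta$-greedy at $y$.*

*Proof.* Let $y=\bar y^0,\ldots,\bar y^n$ be the states of an optimal plan for $U_n(y)$, where $n\ge\tau$. The last state depends only on the actions, so $|\bar y^n|\le K$. If $\psi$ is sharp, then also $|\bar y^n|\le K\psi(\bar y^n)\le KU_n(y)$. The daily costs of the plan sum to at most $U_n(y)$. Iterating (11) therefore gives
$$u(\bar y^i)\le KU_n(y)+K\chi\rho^{n-i},\qquad0\le i\le n.\tag{13}$$

Fix an integer $m\ge1$ and take $n=H-1\ge\max\{m,\tau\}$. We sum (12) over the first $m$ days of the plan. Using $-D\le u$, (7) and (13), we obtain
$$\sum_{i<m}|\bar y^i|\le K|y|+K\chi\rho^{H-m},$$
where $K$ does not depend on $m$. Choose $i<m$ with the smallest $|\bar y^i|$. Follow the plan for $i$ days, and then act optimally for $H-i$ days. By (7), this shows that
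$$U_H(y)\le U_{H-1}(y)+K|\bar y^i|\le U_{H-1}(y)+K|y|/m+K\chi\rho^{H-m}.\tag{14}$$

Now let $x$ be $\delta$-greedy at $y$, and put $y'=F(y,x)$ and $\Phi=\Phi(y,x)$. By (10), $|y'|\le K(|y|+\Phi)$. We apply (14) at $y'$ and add $\beta>0$ times (12) to get
$$(U_H+\beta D)(y')\le(U_H+\beta D)(y)-\Big(1-\beta K-\frac Km\Big)\Phi-\Big(\beta\kappa-\frac Km\Big)|y|+\delta+K\chi\rho^{H-m}.$$
By (13) with $i=0$ and $n=H$, we have $U_H+\chi\rho^H\ge u/K$. We first choose $\beta$ small and then $m$ large. The function $\widetilde W=U_H+\beta D+\chi\rho^H$ then satisfies
$$\kappa|y|\le\widetilde W(y)\le K(|y|+\chi\rho^H),\qquad\widetilde W(y')\le\widetilde W(y)-\kappa|y|+\delta+K\chi\rho^H.$$
These inequalities give $\widetilde W(y')\le\gamma\widetilde W(y)+\delta+K\chi\rho^H$ for a constant $\gamma\in(0,1)$. We take $W$ to be a constant multiple of $\widetilde W$. □

**Proposition 7.** *For $H\ge H_0$, both lookahead policies satisfy*
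$$\mathcal L\le K(\chi\lambda\rho^H+h\sqrt\lambda).$$

*Proof.* Lemmas 4 and 6 give
$$W(y^{t+1})\le\gamma W(y^t)+K(\chi\rho^H+\delta_t+|\xi^t|).\tag{15}$$
By Lemma 2, $\mathbb E[\delta_t+|\xi^t|]\le Kh/\sqrt\lambda$. Thus $\limsup_t\mathbb E|y^t|\le K(\chi\rho^H+h/\sqrt\lambda)$. The claim follows from (3), (5) and (8). □

### 5.4 Lower Bound

We now show that a term linear in $\lambda$ is unavoidable when $\psi$ is differentiable at the origin.

By (8) and (10), we can fix $\varepsilon\in(0,1]$, independent of $H$, with the following property. If $|y|\le\varepsilon$ and $x$ is $\varepsilon$-greedy at $y$, then
$$\hat x(y)\in\mathcal E,\qquad\nu(F(y,x))+\varepsilon\le\varepsilon_1,\qquad x_k\ge x_k^*/2.\tag{16}$$
We call $b\in(0,\varepsilon/2]$ a *flat radius* if
$$U_{H-1}(y)\le\frac b{2\Gamma}\qquad\text{whenever }u(y)\le2b\text{ and }\nu(y)\le\varepsilon_1.$$
Within a flat radius, the plan sees too little future cost to justify paying for a correction. The next lemma makes this precise.

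**Lemma 8.** *Let $b$ be a flat radius, $|y|\le\varepsilon$ and $\delta<b/(2\Gamma)$. If $x$ is $\delta$-greedy at $y$, then*
$$u(F(y,x))\ge\min\{b,\ u(y)/\rho-K\delta\}.$$

*Proof.* Put $y'=F(y,x)$ and $\Phi=\Phi(y,x)$, and suppose that $u(y')<b$. By (11), it suffices to show that $\Phi\le2\delta$. We may assume that $\Phi>0$. Define
$$\eta=\frac b{\Gamma\Phi},\qquad y''=y'+\eta(My-y').$$
By (10), $(u+\nu)(y''-y')\le b$. Together with (16), this gives $U_{H-1}(y'')\le b/(2\Gamma)$.

Suppose that $\eta\le1$. The action $(1-\eta)x+\eta\hat x(y)$ is feasible, costs at most $(1-\eta)\Phi$ and leads to $y''$. Since $x$ is $\delta$-greedy,
$$\Phi\le(1-\eta)\Phi+b/(2\Gamma)+\delta.$$
This gives $b/(2\Gamma)\le\delta$, a contradiction.

Hence $\eta>1$, and $My=(1-1/\eta)y'+y''/\eta$ is a convex combination. It follows that $U_{H-1}(My)\le U_{H-1}(y')+\Phi/2$. Comparing $x$ with the free action gives
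$$\Phi+U_{H-1}(y')\le U_{H-1}(My)+\delta\le U_{H-1}(y')+\Phi/2+\delta,$$
so that $\Phi\le2\delta$. □

Lemma 8 does not prevent a policy from correcting deviations of order $\delta$. In the proof of our main result, we show that noise carries the schedule out of this small region much more often than it brings the schedule back.

**Proposition 9.** *Assume that $\psi$ is differentiable at the origin. After increasing $H_0$ if necessary, for each $H\ge H_0$ there is $b_H>0$, independent of $\lambda$, such that both lookahead policies satisfy*
$$\mathcal L\ge\kappa\lambda b_H-Kh\sqrt\lambda.$$
*We can take $b_H=\sigma^H$ if $\psi=0$, and $b_H=\sigma^{2H}$ if $\psi(y)\le K|y|^2$ for all $y$.*

*Proof.* We proceed in four steps.

*Step 1: There is a flat radius.* Take $H>\tau$, $u(y)\le2b$ and $\nu(y)\le\varepsilon_1$. For $n<H$, Lemma 5 gives
$$u(M^ny)\le Kb\sigma^{-H},\qquad\nu(M^ny)\le\varepsilon_1,\qquad\nu(M^{H-1}y)=0.$$
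If $b\le\kappa\sigma^H$, then the free action is feasible on all $H-1$ days. Therefore
$$U_{H-1}(y)\le\psi(M^{H-1}y)\le\max\{\psi(y'):|y'|\le Kb\sigma^{-H}\}.$$
As $\psi$ is differentiable at its minimum, the right side is $o(b)$ for fixed $H$. Hence there is a flat radius $b$ that does not depend on $\lambda$. The same inequality allows $b=\kappa\sigma^H$ if $\psi=0$, and $b=\kappa\sigma^{2H}$ if $\psi(y)\le K|y|^2$.

Set $\delta=h/\sqrt\lambda$ and $\alpha=h\sqrt\lambda$, so that $\alpha\delta=\alpha^2/\lambda=h^2\ge1$. We will show that $\mathcal L\ge\kappa\lambda b$ whenever $b\ge B\delta$, where $B$ is a large constant chosen last. This suffices, because for $b<B\delta$ the claimed bound is nonpositive with a suitable $K$. The constants in Steps 2–4 do not depend on $B$. Since $\alpha/\lambda=\delta\le\varepsilon/B$, taking $B$ large puts us within the ranges required by Lemmas 2 and 8.

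*Step 2: The schedule rarely leaves $\{|y|\le\varepsilon\}$.* By (15), Lemma 2(b) and $\delta_t\le K\delta(1+|y^t|)$,
$$\mathbb E[e^{\alpha W(y^{t+1})}\mid\mathcal F_t]\le\exp\{\alpha\gamma W(y^t)+K\alpha\rho^H+Kh^2(1+|y^t|)\}.$$
We have $h^2|y^t|\le\alpha\delta W(y^t)$. For large $B$, the exponent is thus at most $\alpha\gamma'W(y^t)+K\alpha\rho^H+Kh^2$, where $\gamma'=(1+\gamma)/2$. Jensen's inequality gives
$$\log\mathbb Ee^{\alpha W(y^{t+1})}\le\gamma'\log\mathbb Ee^{\alpha W(y^t)}+K\alpha\rho^H+Kh^2.$$
Hence $\limsup_t\mathbb Ee^{\alpha|y^t|}\le\exp\{K\alpha\rho^H+Kh^2\}$. We increase $H_0$ so that $K\rho^H\le\varepsilon/2$ in this bound. Markov's inequality and $b\le\varepsilon/2$ give
$$\limsup_t\mathbb P\{|y^t|>\varepsilon\}\le e^{Kh^2-\alpha b}.\tag{17}$$

*Step 3: The schedule stays away from the origin.* Write $u_t=u(y^t)$. On the event $|y^t|\le\varepsilon$, Lemma 8 gives
$$u_{t+1}\ge\min\{b,\ u_t/\rho-K\delta\}-K|\xi^t|.\tag{18}$$
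For a constant $L\ge1$, let $f(a)=\min\{1,e^{-\alpha(a-L\delta)}\}$. If $|y^t|\le\varepsilon$ and $u_t\ge L\delta$, then (18) and Lemma 2(b) give
$$\mathbb E[f(u_{t+1})\mid\mathcal F_t]\le e^{(K+L)h^2-\alpha b}+f(u_t)\,e^{(K-(1-\rho)L)h^2}.$$
We fix $L$ so that the last exponential is at most $1/2$, and from now on absorb $L$ into $K$.

If $|y^t|\le\varepsilon$ and $u_t<L\delta$, then $f(u_t)=1$. By (16), we may apply Lemma 2(c) with $\zeta=\rho$ and $a=(L+1)h$. With conditional probability at least $\pi=e^{-Kh^2}$, we have
$$u_{t+1}\ge|y^{t+1}(\rho)|\ge(L+1)\delta,$$
and in that case $f(u_{t+1})\le1/2$. Thus $\mathbb E[f(u_{t+1})\mid\mathcal F_t]\le1-\pi/2$.

Combining the two cases, and using $f\le1$ when $|y^t|>\varepsilon$, we get
$$\mathbb Ef(u_{t+1})\le(1-\pi/2)\,\mathbb Ef(u_t)+e^{Kh^2-\alpha b}+\mathbb P\{|y^t|>\varepsilon\}.$$
By (17) and $1/\pi=e^{Kh^2}$, it follows that $\limsup_t\mathbb Ef(u_t)\le e^{Kh^2-\alpha b}$. Since $f$ is nonincreasing and $f(b/2)\ge e^{-\alpha b/2}$,
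$$\limsup_t\mathbb P\{u_t\le b/2\}\le e^{Kh^2-\alpha b/2}\le e^{(K-B/2)h^2}.$$
We choose $B$ so that this is at most $1/2$. Then $\liminf_t\mathbb Eu_t\ge b/4$.

*Step 4: The deviation must be paid for.* By (11) and the convexity of $u$,
$$\mathbb Eu_t\le\rho\,\mathbb Eu_{t+1}+K\,\mathbb E\Phi_t.$$
The sequence $\mathbb Eu_t$ is bounded by Lemma 2(a). Averaging over $t$ shows that the long-run average of $\mathbb E\Phi_t$ is at least $\kappa b$. By (3) and (5), $\mathcal L\ge\kappa\lambda b$. □

The next corollary answers the question in the title.

**Corollary 10.** *Let $H\ge H_0$.*

*(a) For fixed $H$ and $\lambda\to\infty$, both lookahead policies have $\mathcal L=\Theta(\lambda)$ if $\psi$ is differentiable at the origin. They have $\mathcal L=\Theta(\sqrt\lambda)$ if $\psi$ is sharp.*

*(b) If $\psi=0$, then the LP policy satisfies*
$$\kappa(\lambda\sigma^H+\sqrt\lambda)\le\mathcal L\le K(\lambda\rho^H+\sqrt\lambda).$$
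*Thus $\mathcal L=O(\sqrt\lambda)$ if $H\ge\frac{\log\lambda}{2\log(1/\rho)}$, and only if $H\ge\frac{\log\lambda}{2\log(1/\sigma)}-O(1)$. For $k=1$, both statements hold with $\sigma=\rho$.*

*(c) If $\psi=0$, then the DP policy has $\mathcal L=O(\sqrt\lambda\log\lambda)$ for $H=\lceil\frac{\log\lambda}{2\log(1/\rho)}\rceil$. For fixed $a>0$, it has $\mathcal L=\Omega(\lambda^{1/2+a})$ when $H\le(\frac12-a)\frac{\log\lambda}{\log(1/\sigma)}$.*

*Proof.* We combine Propositions 3, 7 and 9. For the lower bound in (b), we take a suitable convex combination of $\mathcal L\ge\kappa\lambda\sigma^H-K\sqrt\lambda$ and $\mathcal L\ge\kappa\sqrt\lambda$. □

The optimal policy loses only $\Theta(\sqrt\lambda)$, so the linear loss in part (a) is also a linear gap to the optimal policy. For every sufficiently large fixed $H$, a large clinic earns more from one step of policy improvement than from $H$ steps of value iteration started from the shadow prices.

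### 5.5 Extension to Fluctuating Capacity

So far, the horizon has been a feature of the algorithm. If future capacity is uncertain, then $\rho$ limits the performance of every policy.

Suppose that the capacity of day $t$ is $\lambda(c+\Delta\omega_t)$. The variables $\omega_t$ are independent, uniform on $\{-1,1\}$ and independent of the patients. On day $t$, the clinic knows $\omega_0,\ldots,\omega_{t+H-1}$. We continue to measure the loss against $Z$. Since $\mathbb E\omega_t=0$, identity (4) shows that (3) holds with $c+\Delta\omega_t$ in place of $c$.

**Proposition 11.** *There is $\Delta_0>0$ such that, for all $\Delta\in[0,\Delta_0]$, $H\ge1$ and $\lambda\ge1$, the infimum $\mathcal L^*$ of the loss over all policies satisfies*
$$\kappa(\Delta\lambda\rho^H+\sqrt\lambda)\le\mathcal L^*\le K(\Delta\lambda\rho^H+\sqrt\lambda).$$

*Proof.* Lemma 2(d) gives $\mathcal L^*\ge\kappa\sqrt\lambda$. For any policy, define
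$$\Phi'_t=g(x^t)+\ell\big(y_0^t+\bar r_0(x^t_0-x_0^*)-\Delta\omega_t\big),\qquad Y_t=y^t(\rho)-\Delta\sum_{j<H}\rho^j\omega_{t+j}.$$
We evaluate (9) at $\zeta=\rho$, using (2) and $A(\rho)=0$, to obtain
$$\big|\rho\,\mathbb E[y^{t+1}(\rho)\mid\mathcal F_t]-y^t(\rho)+\Delta\omega_t\big|\le K\Phi_t'.$$
As $\mathbb E[\omega_{t+H}\mid\mathcal F_t]=0$, the left side equals $|\rho\,\mathbb E[Y_{t+1}\mid\mathcal F_t]-Y_t|$. Hence
$$\mathbb E|Y_t|\le\rho\,\mathbb E|Y_{t+1}|+K\,\mathbb E\Phi'_t.$$
The sign $\omega_{t+H-1}$ is independent of the other terms of $Y_t$, so $\mathbb E|Y_t|\ge\Delta\rho^{H-1}$. The sequence $\mathbb E|Y_t|$ is bounded. Averaging over $t$ and applying Jensen's inequality as in (5) gives $\mathcal L\ge\kappa\Delta\lambda\rho^H$.

For the upper bound, set $\beta_n=0$ for $n<k$ and $\beta_k=1/a_k$. For $n\ge1$, define
$$a_k\beta_{n+k}=\sum_{j<k}|a_j|\beta_{n+j}.$$
Then $\sum_ja_j\beta_{n+j}=\mathbf 1\{n=0\}$ for all integers $n$. Induction using $A(\rho)=0$ gives $0\le\beta_n\le\rho^{n-k}/a_k$. We use the actions
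$$x^t=x^*+w_td,\qquad w_t=\Delta\sum_{n<H}\beta_n\omega_{t+n}.$$
These depend only on available information, and they lie in $\mathcal E$ if $\Delta_0$ is small.

If the sum defining $w_t$ ran over all $n$, then $\sum_ja_jw_{t-j}$ would equal $\Delta\omega_t$ for $t\ge k$. Truncation changes this quantity by at most $K\Delta\rho^H$. Given the signs, $N_t$ is therefore Poisson with a mean within $K\Delta\lambda\rho^H$ of the capacity of day $t$. Since $g(x^t)=0$, the upper bound follows from (3). □

Thus, announcing the capacity of a day before any patient can book it does not remove the linear term. To use an extra slot on day $t$, the clinic offers delay $k$ more often on day $t-k$. This draws patients away from days $t-k,\ldots,t-1$, and replacing those patients requires action on still earlier days.

## 6 Numerical Illustration

Feldman et al. (2014) estimate $(v_0,v_1)=(4.99,4.66)$ for patients with an ambiguous condition and $(2.19,1.95)$ for patients with an urgent one. Without cancellations, $\rho$ solves $\rho^k=\sum_{j<k}P_j(S_{k-1})\rho^j$. Table 1 gives the roots for $k=1$ and $k=2$, together with the number of days over which $\rho^H$ halves. The entries apply whenever the remaining parameters satisfy Assumption 1 with the stated $k$.

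| Condition | $k$ | $\rho$ | Other root | Days to halve $\rho^H$ |
|---|---|---|---|---|
| Urgent | 1 | 0.69 | none | 1.8 |
| Urgent | 2 | 0.87 | −0.49 | 5.0 |
| Ambiguous | 1 | 0.83 | none | 3.8 |
| Ambiguous | 2 | 0.94 | −0.50 | 10.7 |

Table 1: Roots of the substitution polynomial.

The decay is slowest when few patients go elsewhere, because a newly offered day then takes most of its bookings from the other days. In the last row, the nominal plan books at most two days ahead, yet $\rho^H$ takes almost eleven days to halve. The table gives rates only. We have not estimated the constants in our bounds or simulated clinics of a particular size.

## 7 Conclusion

Under Assumption 1, patient choice lets a clinic move a scheduling error into the future at no apparent cost, and the error grows as it moves. A rolling plan that ends with shadow prices uses this option, and loses a fixed fraction of profit for every sufficiently large fixed horizon. The optimal order of loss is recovered by a sharp terminal penalty or, for the LP policy, by a logarithmic horizon. The policy improvement heuristic of Feldman et al. (2014) avoids the problem because it charges each deviation the cost that the static policy would incur.

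Three questions remain. For $k\ge2$, Corollary 10 determines the order of the required horizon but not its leading constant. The lower bound does not cover horizons below $H_0$, or terminal values whose gradient differs from the shadow prices. Finally, with delay-independent show-up probabilities, many more changes of action are free at the shadow price, and a different analysis is needed.

## A Appendix: Omitted Results

### A.1 Proof of Lemma 2

Let $n_t$ be the number of appointments in the schedule on the morning of day $t$. Each will be retained with probability between $\bar r_\tau$ and 1. Hence
$$n_t\le K\lambda(1+|y^t|),\qquad|y^t|\le K+n_t/\lambda.$$

(a) An appointment in the schedule on day $t+n$ was either present on day $t$, or was requested on one of the at most $\tau$ days from $\max\{t,t+n-\tau\}$ to $t+n-1$. Thus $\mathbb E[n_{t+n}\mid\mathcal F_t]\le n_t+\tau\lambda$, which gives the claim.

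(b) Given $\mathcal F_t$, the coordinates of $\lambda\xi^t$ are independent, because they concern different service days. Each is a combination, with coefficients in $[0,1]$, of independent centered variables. These are at most $n_t$ Bernoulli variables and one Poisson variable with mean at most $\lambda$. The variance of each coordinate is therefore at most $n_t+\lambda$. Its moment generating function at $\beta\in[-1,1]$ is at most $\exp\{\beta^2(n_t+\lambda)\}$. The two bounds follow from the Cauchy–Schwarz inequality and from $e^{|a|}\le e^a+e^{-a}$, with $\beta=\pm\alpha/\lambda$.

(c) Let $\Pi$ count the bookings made on day $t$ with delay $k$ that survive day $t$. Given $\mathcal F_t$, it is Poisson with mean $m=\lambda x^t_kr_{0k}\in[\kappa\lambda,\lambda]$, and it is independent of the other contributions to $y^{t+1}$. Conditioning on those contributions, we can write
$$y^{t+1}(\zeta)=c_1(\Pi-m')/\lambda,\qquad c_1=\zeta^{k-1}r_{1k}\cdots r_{kk}\in(0,1],$$
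for a real number $m'$.

Put $l=a\sqrt\lambda/c_1$. We choose the constant in the hypothesis $a\le\kappa\sqrt\lambda$ so that $3l\le m/2$. One of the intervals $[m+l,m+3l]$ and $[m-3l,m-l]$ lies at distance at least $l$ from $m'$. It contains at least $\sqrt\lambda$ integers. For each such integer $n$, the bounds $n!\le e\sqrt n\,(n/e)^n$ and $\log(n/m)\le n/m-1$ give
$$\mathbb P\{\Pi=n\}\ge\frac{e^{-(n-m)^2/m}}{e\sqrt n}\ge\frac{e^{-Ka^2}}{\sqrt\lambda}.$$
Summing over these integers proves the claim.

(d) Every point of $\mathcal E$ has $x_0\ge P_0(S_k)$. If $x^t_0<P_0(S_k)/2$, then (2) gives $g(x^t)\ge\kappa\ge\kappa/\sqrt\lambda$. Otherwise, given $\mathcal F_t$, the count $N_t$ contains an independent Poisson term $\Pi$ with mean $m\ge\kappa\lambda$, which comes from same-day bookings. Let $\Pi'$ be an independent copy and $V=\Pi-\Pi'$. For every real $m'$, the triangle inequality and Hölder's inequality give
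$$2\,\mathbb E|\Pi-m'|\ge\mathbb E|V|\ge\frac{(\mathbb EV^2)^{3/2}}{(\mathbb EV^4)^{1/2}}=\frac{(2m)^{3/2}}{(2m+12m^2)^{1/2}}\ge\kappa\sqrt\lambda.$$
The claim follows from $\ell(a)\ge\kappa|a|$. □

### A.2 Proof of Lemma 4

The LP policy is $0$-greedy. For the DP policy, let $V_H$ be the optimal value of (6). Take an optimal policy with first action $x^t$, and replace its later actions and states by their conditional means given $\mathcal F_t$. Since $F$ is affine and $\mathcal X$ is convex, these means form a feasible deterministic plan. Jensen's inequality gives
$$V_H\ge\Phi(y^t,x^t)+U_{H-1}(F(y^t,x^t)).$$

Conversely, apply the actions of an optimal plan for $U_H(y^t)$ without revising them. A disturbance of the state shifts out of the schedule within $\tau$ days. Hence each realized daily load, divided by $\lambda$, differs from its planned value by at most a sum of $\tau+1$ terms $|\xi^n|$ with $n\ge t$. The same holds for the terminal state. By Lemma 2(a), Lemma 2(b) and Jensen's inequality, each such term has conditional mean at most $K\sqrt{(1+|y^t|)/\lambda}$. Since $\ell$ and $\psi$ are Lipschitz,
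$$V_H\le U_H(y^t)+KH\sqrt{(1+|y^t|)/\lambda}.$$
The two bounds on $V_H$ prove the lemma. □
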